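# The Spectrum of Gaussian and Laplacian Kernel PCA to Fixed Accuracy in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic algorithms for kernel Principal Component Analysis (PCA) have iterations of linear cost, but they may need polynomially many iterations. Even for estimating the largest eigenvalue $\lambda_1$ of an $n\times n$ Gaussian kernel matrix to fixed relative error, the best published bound in high dimensions is $dn^{1.173+o(1)}$. We show that almost-linear time suffices, and that it suffices for the whole spectrum. Fix $\epsilon,\delta>0$. For arbitrary points in $\mathbb R^d$ and the Gaussian, Laplacian or exponential kernel, our algorithm estimates all eigenvalues of the centered or uncentered kernel matrix, with additive error $\epsilon\lambda_1$ and a factor $1+\zeta$ in the index, in time $\widetilde O(d(n/\lambda_1)^{1+\delta}\zeta^{-2})$. Indices below $1/\zeta$ are exact, and the exponent of $n/\lambda_1$ is optimal up to $\delta$. The algorithm sees the data only through random hash functions. Under this black-box access, we prove that approximating the top eigenvector has worst-case complexity $n^{3/2+o(1)}$, so eigenvalues are polynomially easier than eigenvectors.

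## Introduction

Kernel PCA extracts nonlinear features from $n$ examples through the eigendecomposition of their kernel matrix $K$ (Schölkopf, Smola, and Müller 1998). The eigenvalues give the variance of each feature and determine how many features to keep. Since $K$ has $n^2$ entries, large problems must be solved without forming it.

Zhang et al. (2016) replace $K$ by a stream of cheap unbiased estimates, and recover the matrix $\mathcal D_\lambda[K]$ in which each eigenvalue $t$ is shrunk to $\max(t-\lambda,0)$. While the iterates have low rank, one iteration takes time linear in $n$. The total cost is much larger. An estimate built from one Fourier feature has Frobenius norm of order $n$, so their bound certifies error $\epsilon\lambda_1$ only after about $(n/\epsilon\lambda_1)^2$ iterations. Here $\lambda_1=\|K\|$ can lie anywhere in $[1,n]$. Moreover, choosing the threshold $\lambda$ already requires the spectrum, which they approximate from a small subsample.

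We ask which parts of kernel PCA can be done in almost-linear *total* time. Our unbiased estimates come from hashing: two points share a bucket with probability about equal to their kernel value. Averaging such estimates is slow, because much of $K$ may come from large buckets that occur rarely. The algorithm rests on the following observation:

> A bucket with $m$ points may take $m$ hash functions to appear, but it is visible on a $1/m$ fraction of the points. Every bucket size can therefore be examined with about $n$ hash evaluations.

The difficulty is that different sizes are examined on different subsets, while the eigenvalues depend on how the sizes interact. We eliminate the sizes in increasing order by Schur complements. After each elimination, we replace every row by a short combination of rows and discard most of the results. This preserves the number of eigenvalues above a threshold, although it never approximates $K$ in norm.

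For fixed $\epsilon$, we obtain the spectrum to within $\epsilon\lambda_1$, up to a small slack in the index, in time $dn^{1+\delta}$ for any fixed $\delta>0$. To our knowledge, this is new even for $\lambda_1$ alone. We also show that, with black-box access to the hash functions, no method that produces an approximate top eigenvector can be as fast.

## Related Work

We first discuss algorithms for kernel eigenvalues, and then the techniques that we borrow.

### Kernel PCA

Under the Strong Exponential Time Hypothesis, very accurate kernel PCA in high dimensions takes nearly quadratic time (Backurs, Indyk, and Schmidt 2017). At moderate accuracy there are three main approaches.

1. *Sampling and random features.* A principal submatrix of order about $n/\lambda_1$ gives the eigenvalues to within a constant fraction of $\lambda_1$ (see Swartworth and Woodruff 2025). Reading it takes $(n/\lambda_1)^2$ time, which is quadratic when $\lambda_1=O(1)$. Guarantees for Fourier features (Ghashami, Perry, and Phillips 2016) are also at least quadratic in that case.
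2. *Low-rank approximation.* Sublinear algorithms for positive semidefinite (PSD) matrices (Musco and Woodruff 2017) have errors proportional to the Frobenius norm of the spectral tail, which can be of order $\sqrt n\lambda_1$.
3. *Kernel density estimation.* Backurs et al. (2021) approximate the top eigenpair by a power method built on density queries. Shah, Silwal, and Xu (2025) improve the time to $\widetilde O(dn^{1+p}/\epsilon^{3+p})$. Here $p=0.173+o(1)$ for the Gaussian kernel (Charikar et al. 2020), and $p=1/2$ for the Laplacian kernel (Backurs, Indyk, and Wagner 2019). These methods multiply only nonnegative vectors, so they do not reach the other eigenvalues. Indyk et al. (2025) multiply signed vectors in time $\widetilde O(dn^{1.89}/\epsilon^2)$ when the entries of $K$ sum to $O(n)$.

The third approach is closest to ours. For eigenvalues at fixed accuracy, we replace $p$ by an arbitrarily small constant, and we cover the rest of the spectrum and the centered matrix. The earlier algorithms keep two advantages: they return a vector, and their cost is polynomial in $1/\epsilon$.

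### Hashing and Randomized Linear Algebra

Hash collisions were used as kernel estimates by Rahimi and Recht (2008), Charikar and Siminelakis (2017), and Kapralov et al. (2020). Our scheme for the Gaussian kernel combines a spherical embedding (Bartal, Recht, and Schulman 2011), positive random features (Choromanski et al. 2021), and trees of Gaussian filters (Andoni et al. 2017). Nested random landmarks are familiar from distance oracles (Thorup and Zwick 2005).

Alternating elimination with sparsification is an idea from Laplacian solvers (Kyng et al. 2016). Sparsifying matrix polynomials by random walks is due to Cheng et al. (2015). We also use row sampling by squared norms (Rudelson and Vershynin 2007) and eigenvalue counting by trace estimation (Musco et al. 2018). The new step is to order the elimination by bucket size, so that the expensive parts of the matrix are read only after most rows have disappeared.

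## Algorithm

This section reduces the problem to a sparse matrix whose rows are costly to read, gives the elimination procedure and its implementation, and ends with the guarantees.

Throughout, $\kappa$ is a PSD kernel with $\kappa\ge0$ and $\kappa(x,x)=1$. Let $\Pi$ be either $I$ or the centering matrix $I-\mathbf 1\mathbf 1^\top/n$. The eigenvalues of $\Pi K\Pi$ are $\mu_1\ge\mu_2\ge\cdots$, with $\mu_i=0$ for $i>n$. We write $\|M\|$ for the spectral norm, $|M|$ for the entrywise absolute value, and $N(M,t)$ for the number of eigenvalues of $M$ greater than $t$.

The parameters $\epsilon,\delta\in(0,1)$ are constants, on which asymptotic notation may depend, and $\widetilde O$ hides powers of $\log n$. Real arithmetic, elementary functions and draws from standard scalar distributions have unit cost.

### Reformulation by Hashing

**Definition 1.** A *hashing scheme of width $s$* is a random map $x\mapsto a(x)$ into vectors indexed by *buckets*, such that all nonzero entries are at least $1$ and $\|a(x)\|_1\le s$. Put $P(x,y)=\mathrm E\langle a(x),a(y)\rangle$. The scheme is *$\eta$-accurate* if
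$$|P(x,y)-\kappa(x,y)|\le\eta\,(\kappa(x,y)+1/n)\quad\text{for all }x,y.$$
The kernel is *hashable* if, for all fixed $\eta,\delta>0$, it has an $\eta$-accurate scheme of width $n^{o(1)}$ that can be evaluated at any point in expected time $O(dn^\delta)$.

An *evaluation* computes $a(x)$ for one draw $a$ and one point $x$. A bucket $b$ *contains* $x$ if $a_b(x)>0$. Because $K$ is nonnegative and $\lambda_1\ge1$, accuracy implies
$$\|P-K\|\le2\eta\lambda_1. \tag{1}$$

**Lemma 1.** *The Laplacian kernel $e^{-\|x-y\|_1}$ is hashable. So is every Gaussian mixture $\mathrm E_\alpha\, e^{-\alpha\|x-y\|_2^2/2}$ for which $\alpha\ge0$ can be sampled in constant time. This includes the Gaussian kernel and the exponential kernel $e^{-\|x-y\|_2}$, at any bandwidth.*

It will suffice to solve the following *threshold problem*. We are given $\Lambda\ge\lambda_1$, $\lambda\in[\epsilon\Lambda,\Lambda]$, $k\in[n]$ and $\zeta\in(0,1)$. We must answer
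$$\text{YES if }\ \mu_{\lfloor(1+\zeta)k\rfloor}>\lambda+\epsilon\Lambda,\qquad\text{NO if }\ \mu_k\le\lambda-\epsilon\Lambda. \tag{2}$$
In other cases either answer is allowed. Set
$$L=\lceil8/\delta\rceil,\qquad D=n^{1/L},\qquad\gamma=\frac{\epsilon}{L+3},\qquad J=\lceil\log^2n\rceil,$$
and take a $(\gamma\epsilon/4)$-accurate scheme with expected evaluation time $O(dn^{\delta/4})$.

Give every point an independent uniform label in $[0,1]$. For $0\le\ell<L$, the *landmarks* $T_\ell$ are the points with label at most $D^{-\ell}$. Put $T_L=\emptyset$. The *level* of a nonempty bucket is the largest $\ell$ such that it contains a point of $T_\ell$.

Let $\xi_\ell(a)$ be the matrix with rows $a(x)$, restricted to the buckets of level $\ell$. Using $R_\ell=\lceil s^2D^{\ell+1}\log^3n\rceil$ fresh draws for each level, define
$$A_\ell=\frac{[\xi_\ell(a_{\ell,1}),\dots,\xi_\ell(a_{\ell,R_\ell})]}{\sqrt{\lambda R_\ell}},\qquad A=[A_0,\dots,A_{L-1}].$$
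The symbols $A_{>\ell}$ and $A_{\ge\ell}$ denote the corresponding groups of blocks. Let $\hat p_\ell(x)$ be the average, over the $R_\ell$ draws used for $A_\ell$, of the squared norm of $a(x)$ on buckets of level greater than $\ell$. Put
$$u_\ell(x)=4\big(\hat p_\ell(x)+D^{-\ell-1}\big)/\lambda.$$

**Lemma 2.** *With probability $1-o(1)$, we have $\|AA^\top-P/\lambda\|=o(1)$ and, for all $\ell$ and $x$,*
$$\|e_x^\top A_{>\ell}\|^2\le u_\ell(x),\qquad\sum_xu_\ell(x)\le n^{1+o(1)}D^{-\ell-1},\qquad|T_\ell|\le2nD^{-\ell}.$$

We never form $A$. We evaluate the draws for $A_\ell$ on $T_\ell$, which takes $n^{1+o(1)}D$ evaluations. After that, row $x$ of $A_\ell$ and the number $u_\ell(x)$ cost $R_\ell$ evaluations. We can therefore afford about $nD^{-\ell}$ rows of $A_\ell$.

### Elimination by Levels

Let $\ell_*$ be the smallest $\ell<L$ with $nD^{-\ell}\le\zeta k$, or $L-1$ if there is none. Blocks above $\ell_*$ affect too few eigenvalues to matter, and from now on we delete them from $A$.

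Before round $\ell$, the algorithm holds a sparse matrix $W$ and an implicit matrix $V$. Together they represent
$$M_\ell=VV^\top+WA_{\ge\ell}A_{\ge\ell}^\top W^\top. \tag{3}$$
It computes $X=WA_\ell$, and splits $H=XX^\top$ with the shrinkage operator:
$$H=Y+\mathcal D_{1-\gamma}[H],\qquad0\preceq Y\preceq(1-\gamma)I.$$
An approximate square root of the second term is appended to $V$. The first term is removed by multiplying the remaining factor by $(I-Y)^{-1/2}$, which preserves the number of eigenvalues above $1$. What remains has a smaller trace, so fewer rows can represent it.

We implement these matrix functions by polynomials on $[0,C_\ell]$, where $C_\ell=(2/\epsilon)(2/\gamma)^\ell$.

- $\phi_\ell$ is the degree-$J$ Bernstein polynomial of $\sqrt{\max(t-1+\gamma,0)}$.
- $\psi$ is the degree-$J$ Bernstein polynomial of the indicator of $t>1-\gamma$, on $[0,C_{\ell_*}]$.
- $g_\ell$ is a polynomial, independent of $n$, that satisfies
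$$\Big|g_\ell(t)^2-\frac1{1-\min(t,1-\gamma)}\Big|\le\frac\gamma{2C_\ell}. \tag{4}$$

The matrix $g_\ell(H)$ may be dense, and then one row of $g_\ell(H)W$ could involve every point. The next lemma prevents this.

**Lemma 3.** *Let $g$ be a fixed polynomial. Let $X$ have $m=O(n)$ rows, with $\||X|\|$ at most a known constant. In time $\widetilde O(m+\mathrm{nnz}(X))$, one can construct a matrix $S=\mathrm{Sparsify}(g(XX^\top))$ with at most $5m$ rows and at most $J$ nonzeros per row such that, with probability $1-o(1)$,*
$$\|S^\top S-g(XX^\top)^2\|=o(1),\qquad\||S|\|=O(1).$$

The lemma applies to the centering matrix, with $X=\mathbf 1/\sqrt n$ and $g(t)=1-t$.

---

**Algorithm 1** A threshold test for the spectrum

**Input:** $\Lambda,\lambda,k,\zeta$

1. Let $V$ be empty. Set $W=I$ if $\Pi=I$, and $W=\mathrm{Sparsify}(\Pi)$ otherwise.
2. **For** $\ell=0,\dots,\ell_*-1$:
   - Compute $X=WA_\ell$. Define $F=\phi_\ell(XX^\top)$ implicitly.
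   - Compute $S=\mathrm{Sparsify}(g_\ell(XX^\top))$.
   - Draw a row-sampling matrix $\Sigma$ according to (5) below.
   - Set $V\leftarrow\Sigma S[V,F]$ and $W\leftarrow\Sigma SW$.
3. Compute $WA_{\ell_*}$. Average $z^\top\psi(M_{\ell_*})z$ over $\lceil\zeta^{-1}\log n\rceil$ standard Gaussian vectors $z$.
4. **Return** YES if the average exceeds $k-1+\Delta/2$, where $\Delta=\max(1,\zeta k/2)$. Otherwise return NO.

If the run exceeds $n^{1+\delta}\zeta^{-2}$ evaluations or $dn^{1+\delta}\zeta^{-2}$ time, stop and return YES.

---

### Implementation Issues

The matrices $F$ and $V$ are stored as products of their factors. Multiplying by either one, or by its transpose, takes $O(J)$ products with the sparse matrices built so far.

The sampling probabilities must be found without reading $A_{>\ell}$. Write $Q=SW$. By multiplying $S[V,F]$ by $O(\log n)$ Gaussian vectors, we obtain numbers $\nu_i$ that, with probability $1-o(1)$, all lie between one and two times its squared row norms. Put
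$$r_i=\nu_i+J^{\ell+2}\sum_xQ_{ix}^2u_\ell(x),\qquad p_i=\min(1,Jr_i). \tag{5}$$
The matrix $\Sigma$ keeps row $i$ independently with probability $p_i$, and scales it by $p_i^{-1/2}$. Only points that index nonzero columns of $W$ occur in (5), and these have already been hashed.

### Theoretical Guarantee

**Theorem 1.** *Fix $\epsilon,\delta\in(0,1)$ and a hashable kernel. Given any $n$ points in $\mathbb R^d$, either choice of $\Pi$, and $\zeta\in(0,1)$, a randomized algorithm outputs a nonincreasing step function $i\mapsto\hat\mu_i$ with $O(1/\epsilon)$ steps. With probability at least $1-1/n$,*
$$\mu_{\lfloor(1+\zeta)i\rfloor}-\epsilon\lambda_1\ \le\ \hat\mu_i\ \le\ \mu_i+\epsilon\lambda_1\qquad\text{for all }i\in[n],$$
*and the running time is*
$$\widetilde O\big(d\,(n/\lambda_1)^{1+\delta}\,\zeta^{-2}\big).$$
*On this event it makes $\widetilde O((n/\lambda_1)^{1+\delta}\zeta^{-2})$ evaluations, which are its only access to the data. It is not given $\lambda_1$.*

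No eigengap or condition on the points is needed. Taking $\zeta=1/(k+1)$ gives each of the top $k$ eigenvalues to within $\epsilon\lambda_1$, in time $\widetilde O(dk^2(n/\lambda_1)^{1+\delta})$. In particular, $\lambda_1$ is found to relative error $\epsilon$.

The theorem also helps to choose the threshold in the method of Zhang et al. (2016). If $\lambda>\epsilon\lambda_1$ and exactly $r$ estimates exceed $\lambda$, then
$$\operatorname{rank}\mathcal D_{\lambda-\epsilon\lambda_1}[\Pi K\Pi]\ge r,\qquad\operatorname{rank}\mathcal D_{\lambda+\epsilon\lambda_1}[\Pi K\Pi]<(1+\zeta)(r+1).$$

For the Gaussian, Laplacian and exponential kernels, the exponent of $n/\lambda_1$ cannot be below one. Let $m\le n/3$ points coincide, with all other points far apart. Moving $2m$ randomly chosen isolated points to one new distant location changes $\lambda_1$ from about $m$ to about $2m$. Noticing the change requires reading $\Omega(n/m)$ points.

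The second theorem determines the cost of eigenvectors under the same access to the data.

**Theorem 2.** *Suppose that the data are accessible only through evaluations.*

*(a) For a hashable kernel and fixed $\epsilon$, $n^{3/2+o(1)}$ evaluations suffice to compute a matrix $Z$ with $\|ZZ^\top-K\|\le\epsilon\lambda_1$, with probability $1-o(1)$. A top unit eigenvector $v$ of $ZZ^\top$ then satisfies $v^\top Kv\ge(1-2\epsilon)\lambda_1$.*

*(b) There is a family of exact schemes of width one for which finding a unit vector $v$ with $v^\top Kv\ge0.95\lambda_1$, with probability $2/3$, requires $\Omega(n^{3/2})$ evaluations in the worst case.*

All proofs are in the supplementary material below.

## Conclusions

For the standard kernels above, the spectrum can be estimated to a fixed fraction of $\lambda_1$, up to a small slack in the index, in almost-linear time on every data set. With black-box hashing, eigenvectors cost polynomially more.

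The result is asymptotic. Its constants grow very quickly with $1/\epsilon$ and $1/\delta$, and we make no claim of practical speed. Eigenvalues far below $\lambda_1$ receive only an additive guarantee. Theorem 2(b) does not cover algorithms that use coordinates or kernel entries, so we leave open whether Gaussian eigenvectors can be found in almost-linear time.

## References

Andoni, A.; Laarhoven, T.; Razenshteyn, I.; and Waingarten, E. 2017. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*.

Backurs, A.; Indyk, P.; Musco, C.; and Wagner, T. 2021. Faster kernel matrix algebra via density estimation. In *ICML*.

Backurs, A.; Indyk, P.; and Schmidt, L. 2017. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In *NeurIPS*.

Backurs, A.; Indyk, P.; and Wagner, T. 2019. Space and time efficient kernel density estimation in high dimensions. In *NeurIPS*.

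Bartal, Y.; Recht, B.; and Schulman, L. J. 2011. Dimensionality reduction: Beyond the Johnson–Lindenstrauss bound. In *SODA*.

Charikar, M.; Kapralov, M.; Nouri, N.; and Siminelakis, P. 2020. Kernel density estimation through density constrained near neighbor search. In *FOCS*.

Charikar, M., and Siminelakis, P. 2017. Hashing-based-estimators for kernel density in high dimensions. In *FOCS*.

Cheng, D.; Cheng, Y.; Liu, Y.; Peng, R.; and Teng, S.-H. 2015. Efficient sampling for Gaussian graphical models via spectral sparsification. In *COLT*.

Choromanski, K., et al. 2021. Rethinking attention with Performers. In *ICLR*.

Ghashami, M.; Perry, D.; and Phillips, J. M. 2016. Streaming kernel principal component analysis. In *AISTATS*.

Indyk, P.; Kapralov, M.; Sheth, K.; and Wagner, T. 2025. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. In *ICLR*.

Kapralov, M.; Nouri, N.; Razenshteyn, I.; Velingker, A.; and Zandieh, A. 2020. Scaling up kernel ridge regression via locality sensitive hashing. In *AISTATS*.

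Kyng, R.; Lee, Y. T.; Peng, R.; Sachdeva, S.; and Spielman, D. A. 2016. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*.

Musco, C.; Netrapalli, P.; Sidford, A.; Ubaru, S.; and Woodruff, D. P. 2018. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. In *ITCS*.

Musco, C., and Woodruff, D. P. 2017. Sublinear time low-rank approximation of positive semidefinite matrices. In *FOCS*.

Rahimi, A., and Recht, B. 2008. Random features for large-scale kernel machines. In *NIPS 20*.

Rudelson, M., and Vershynin, R. 2007. Sampling from large matrices: An approach through geometric functional analysis. *Journal of the ACM* 54(4).

Schölkopf, B.; Smola, A.; and Müller, K.-R. 1998. Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation* 10(5).

Shah, R.; Silwal, S.; and Xu, H. 2025. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540.

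Swartworth, W., and Woodruff, D. P. 2025. Tight sampling bounds for eigenvalue approximation. In *SODA*.

Thorup, M., and Zwick, U. 2005. Approximate distance oracles. *Journal of the ACM* 52(1).

Tropp, J. A. 2015. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8(1–2).

Zhang, L.; Yang, T.; Yi, J.; Jin, R.; and Zhou, Z.-H. 2016. Stochastic optimization for kernel PCA. In *AAAI*.

## Supplementary Material

We may assume that $n$ is large. We use two standard tools.

**Matrix Bernstein inequality** (Tropp 2015, Theorem 6.1.1). Let $Z_i$ be independent random matrices with dimensions $n^{O(1)}$ and $\|Z_i\|\le b$. Put $v=\max(\|\sum\mathrm EZ_iZ_i^\top\|,\|\sum\mathrm EZ_i^\top Z_i\|)$. With probability at least $1-n^{-6}$,
$$\Big\|\sum_i(Z_i-\mathrm EZ_i)\Big\|=O\big(\sqrt{v\log n}+b\log n\big). \tag{6}$$
For PSD summands, $v\le b\|\sum\mathrm EZ_i\|$. For nonnegative scalars with total mean $p$, the deviation is therefore at most $p/2+O(b\log n)$.

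**Bernstein polynomials.** The degree-$J$ Bernstein polynomial of a fixed bounded function $f$ on $[0,C]$ is
$$t\mapsto\mathrm E f\big(C\cdot\mathrm{Bin}(J,t/C)/J\big).$$
Its values lie between $\inf f$ and $\sup f$, and it converges uniformly if $f$ is continuous. If $f$ is constant on the open $\gamma$-neighborhood of $t$, Hoeffding's inequality bounds the error at $t$ by $O(e^{-2J\gamma^2/C^2})=o(n^{-2})$.

### Proof of Lemma 1

Random binning gives an exact scheme of width one for the Laplacian kernel, with evaluation time $O(d)$ (Rahimi and Recht 2008). For a mixture, we first draw $\alpha$ and rescale the points. The exponential kernel corresponds to $\alpha=z^{-2}$ with $z$ standard normal. It remains to treat $\kappa(x,y)=e^{-r^2/2}$, where $r=\|x-y\|_2$. Let $\beta$ and the integer $q$ be constants chosen at the end.

**Mapping to a sphere.** Put $\rho=\beta\log n$ and $t=\lceil\log^7n\rceil$. With independent standard Gaussian vectors $g_j$, define
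$$z(x)=\frac\rho{\sqrt t}\Big(\cos\frac{\langle g_j,x\rangle}\rho,\ \sin\frac{\langle g_j,x\rangle}\rho\Big)_{j\le t}.$$
Then $\|z(x)\|=\rho$, and $\|z(x)-z(y)\|^2$ has mean $2\rho^2(1-e^{-r^2/2\rho^2})$. By Hoeffding's inequality, it is within $(\log n)^{-1/2}$ of its mean, except with probability $o(n^{-2})$. On that event,
$$\begin{aligned}\big|\|z(x)-z(y)\|^2-r^2\big|&\le9/\beta^2+o(1)&&\text{if }r^2\le6\log n,\\ \|z(x)-z(y)\|^2&\ge5\log n&&\text{otherwise.}\end{aligned} \tag{7}$$

**One block.** We next define a random map $b$ on the sphere of radius $\sigma=\rho/\sqrt q$. Set
$$h=\lceil\sigma^2\rceil,\qquad w=\log^{2/3}n,\qquad\tau=(\delta/4)\log n,\qquad m=\lceil e^{2\tau}\rceil.$$
Draw $U$ uniformly from $[0,w)$. For each $\theta\in(U+w\mathbb Z)\cap[0,4\sigma^2]$, take $m$ independent trees of depth $h$, in which each node has $\mathrm{Poisson}(e^{\theta/h})$ children. Label the edges by independent $\mathcal N(0,I/h)$ vectors. Mark each depth-$h$ node, called a leaf, independently with probability $1/m$.

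Along a path, let $G_j$ be the sum of the first $j$ labels, and put
$$\omega_j(v)=2\langle G_j,v\rangle-2\sigma^2j/h.$$
Then $e^{\omega_j(v)}$ is a martingale of mean one. A marked leaf is *active* for $v$ if
$$\omega_h(v)\in[\theta,\theta+w)\qquad\text{and}\qquad\max_j|\omega_j(v)-(j/h)\omega_h(v)|\le\tau.$$
The vector $b(v)$ equals $e^{(\omega_h(v)-\theta)/2}$ at active leaves and zero elsewhere. If more than $\log n$ leaves are active, we set $b(v)=0$ instead. Thus $b$ has width $e^{w/2}\log n$.

Every ancestor of an active leaf satisfies $\omega_j(v)\ge\theta j/h-\tau$. By Markov's inequality, a tree has in expectation at most $e^\tau$ such nodes at each depth. Each node has at most $e^4$ children in expectation. Generating and storing the trees on demand, a pruned search evaluates $b(v)$ in expected time $\widetilde O(e^{3\tau})=O(n^\delta)$.

**Expectation of one block.** For each $\theta$, the expected number of marked leaves is $e^\theta$. This cancels the factor $e^{-\theta}$ in the product of two entries. The remaining factor $e^{(\omega_h(v)+\omega_h(v'))/2}$ has mean $e^{-\|v-v'\|^2/2}$, and tilting by it shifts the mean of each edge label to $(v+v')/h$. Summing over leaves gives
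$$\mathrm E\langle b(v),b(v')\rangle=e^{-\|v-v'\|^2/2}\,\pi(v,v'), \tag{8}$$
where $\pi(v,v')$ is the success probability of the following experiment.

Draw $U$ and one tilted path ending in a marked leaf. Place the path in a tree whose window $[\theta,\theta+w)$ contains $\omega_h(v)$, and fail if there is none. Generate the rest of the forest as usual. Since offspring are Poisson, each internal node of the path receives an independent $\mathrm{Poisson}(e^{\theta/h})$ number of further children. Success means that the leaf is active for both points and neither vector is set to zero.

Suppose that $\|v-v'\|^2\le7\log n$. There are four ways to fail.

1. *There is no window.* We have $\omega_h(v)\sim\mathcal N(2\sigma^2-\|v-v'\|^2,4\sigma^2)$ and $\sigma=\Theta(\log n)$, so this has probability $o(1)$.
2. *The windows of $v$ and $v'$ differ.* Since $\|v\|=\|v'\|$, the difference $\omega_h(v)-\omega_h(v')$ has law $\mathcal N(0,4\|v-v'\|^2)$. The random offset separates the two scores with probability $O(\sqrt{\log n}/w)=o(1)$.
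3. *A path condition fails.* The process $\omega_j-(j/h)\omega_h$ is $2\sigma$ times a Brownian bridge sampled at the times $j/h$. For the two points together, the probability is at most $4e^{-\tau^2/2\sigma^2}=4e^{-\delta^2q/32\beta^2}$.
4. *There are too many active leaves.* Condition on an active path. The other trees contribute in expectation at most $\sum_\theta e^\theta\Pr(\omega_h\in[\theta,\theta+w))\le\mathrm Ee^{\omega_h}=1$ active leaves. Branches that leave the path at depth $j$ contribute at most
$$m^{-1}e^{\theta(h-j)/h}e^{\omega_j-\theta}\le e^{\tau+w}/m.$$
The sum of these bounds over $j$ is $o(1)$. By Markov's inequality, this failure has probability $O(1/\log n)$.

Hence $\pi(v,v')\ge1-4e^{-\delta^2q/32\beta^2}-o(1)$.

**Combining blocks.** Let $a(x)$ be the tensor product of $q$ independent blocks, each applied to $z(x)/\sqrt q$. It has width $(e^{w/2}\log n)^q=n^{o(1)}$ and expected evaluation time $O(dn^\delta)$. By (8),
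$$P(x,y)=\mathrm E\big[e^{-\|z(x)-z(y)\|^2/2}\pi^q\big].$$
Choose $\beta$ so that $9/\beta^2\le\eta/4$, and then $q$ so that $4qe^{-\delta^2q/32\beta^2}\le\eta/4$. If $r^2\le6\log n$, then (7) gives $|P-\kappa|\le\eta\kappa+o(n^{-2})$. Otherwise both $P$ and $\kappa$ are $o(1/n)$. ∎

### Proof of Lemma 2

The bound on $|T_\ell|$ follows from (6). Given the landmarks, put $P_\ell=\mathrm E_a[\xi_\ell\xi_\ell^\top]$. These PSD matrices sum to $P$, and $\|P\|\le2\Lambda$ by (1).

Call a draw *bad* if, for some $\ell$, a bucket of level $\ell$ contains more than $6D^{\ell+1}\log n$ points. This is impossible for $\ell=L-1$. For smaller $\ell$, a fixed bucket of that size misses $T_{\ell+1}$ with probability at most $n^{-6}$. A draw has at most $ns$ nonempty buckets. By Markov's inequality, with probability $1-o(1)$ the landmarks satisfy $\Pr_a(\text{bad})\le n^{-4}$.

For such landmarks, none of our $n^{1+o(1)}$ draws is bad, with probability $1-o(1)$. Since $\|\xi_\ell\xi_\ell^\top\|\le ns^2$ always, replacing bad draws by zero changes $P_\ell$ by $o(1)$. For any other draw, the row sums of $\xi_\ell\xi_\ell^\top$ are at most $6s^2D^{\ell+1}\log n$. Apply (6) with $b=6/\log^2n$ to get
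$$\|\lambda A_\ell A_\ell^\top-P_\ell\|=o(\Lambda).$$
Summing over $\ell$ and using $\lambda\ge\epsilon\Lambda$ proves the first claim.

Next, put $p_\ell(x)=\sum_{j>\ell}P_j(x,x)$. Both $\hat p_\ell(x)$ and $\lambda\|e_x^\top A_{>\ell}\|^2$ are sums of independent nonnegative terms, with total mean $p_\ell(x)$ and each term at most $D^{-\ell-1}/\log^3n$. By (6), both are within $p_\ell(x)/2+D^{-\ell-1}$ of that mean, for all $x$ and $\ell$. Therefore
$$\lambda\|e_x^\top A_{>\ell}\|^2\le3\hat p_\ell(x)+4D^{-\ell-1}\le\lambda u_\ell(x).$$

Finally, $a_b(x)^2\le s\,a_b(x)a_b(y)$ whenever bucket $b$ contains $y$. Hence
$$\sum_xp_\ell(x)\le s\sum_x\sum_{y\in T_{\ell+1}}P(x,y).$$
Over the landmarks, the right side has mean at most $sD^{-\ell-1}\mathbf 1^\top P\mathbf 1\le2s\Lambda nD^{-\ell-1}$. Markov's inequality with a factor $\log n$, together with $\lambda\ge\epsilon\Lambda\ge\epsilon$, gives the bound on $\sum_xu_\ell(x)$. ∎

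### Proof of Lemma 3

Write $g(t)=\sum_jc_jt^j$, and put
$$G=g(XX^\top),\qquad\bar G=\sum_j|c_j|\,(|X||X|^\top)^j.$$
Then $\|\bar G\|\le\Gamma$ for a known constant $\Gamma\ge1$. Compute
$$f=\sum_{t=0}^{q}\big(\bar G/(2\Gamma)\big)^t\mathbf 1,\qquad q=\lceil\log_2m\rceil.$$
We have $f\ge\mathbf 1$ and $\|f\|^2\le4m$. The first omitted term has norm at most one, so $\bar Gf\le2\Gamma f$ entrywise.

The entry $G_{iy}$ is a sum of signed weights of walks from $i$ to $y$ that alternate between rows and columns of $X$. The entry $\bar G_{iy}$ is the sum of their absolute weights. Starting from $i$, draw a walk with probability equal to its absolute weight times $f_y/(\bar Gf)_i$, where $y$ is its endpoint. Return the row vector
$$z_i=\pm\frac{(\bar Gf)_i}{f_y}\,e_y^\top,$$
with the sign of the walk. If $(\bar Gf)_i=0$, return zero. Then $\mathrm Ez_i=e_i^\top G$ and $\mathrm E|z_i|=e_i^\top\bar G$.

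To sample quickly, precompute $f$, $|X|^\top f$, $|X||X|^\top f$, and so on. These vectors determine the distribution of the length of the walk and of each step. With prefix sums, a walk takes $O(\log n)$ time.

For each $i$, give $S$ exactly $k_i=\lceil f_i^2\rceil$ rows. Each of them is $k_i^{-1/2}$ times an average of $J$ independent copies of $z_i$. There are at most $5m$ rows, and $(\mathrm ES)^\top(\mathrm ES)=G^2$.

Each sample adds one entry of magnitude at most $2\Gamma/J$, so both second-moment matrices in (6) are diagonal. On the row side, their entries are at most $4\Gamma^2/J$. On the column side, entry $y$ is
$$\frac1J\sum_i\frac{\bar G_{iy}(\bar Gf)_i}{f_y}=\frac{(\bar G^2f)_y}{Jf_y}\le\frac{4\Gamma^2}J.$$
Thus $\|S-\mathrm ES\|=o(1)$, which proves the first claim. Without the signs, the same argument gives a matrix of norm at most $\Gamma+o(1)$ that dominates $|S|$ entrywise. ∎

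### Proof of Theorem 1

Steps 1–4 show that Algorithm 1 solves (2) with probability $1-o(1)$. Condition on the event of Lemma 2, which fixes $A$ and all the $u_\ell$. For now, let the algorithm run without its budget. There are $O(1)$ rounds, so we may intersect events of probability $1-o(1)$ over all rounds. Write $W_\ell,V_\ell$ for the state before round $\ell$.

**Step 1: initialization.** Before blocks are deleted, (1) and Lemmas 2 and 3 show that the eigenvalues of $W_0AA^\top W_0^\top$ are within $\gamma$ of the numbers $\mu_i/\lambda$. Here and below, spectra are padded with zeros.

If any blocks are deleted, their PSD contribution has trace at most
$$n^{1+o(1)}D^{-\ell_*-1}\le\zeta k\,n^{o(1)}/D\le\gamma\zeta k/2.$$
It therefore has at most $\lfloor\zeta k/2\rfloor$ eigenvalues above $\gamma$. Note that $\lfloor(1+\zeta)k\rfloor-\lfloor\zeta k/2\rfloor\ge k-1+\Delta$. Weyl's inequalities now give
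$$\begin{aligned}N(M_0,1+\epsilon-2\gamma)&\ge k-1+\Delta&&\text{in the YES case},\\ N(M_0,1-\epsilon+\gamma)&\le k-1&&\text{in the NO case}.\end{aligned} \tag{9}$$

**Step 2: one round.** We prove by induction that $W_\ell$ has $O(n)$ rows, each with at most $J^{\ell+1}$ nonzeros, and that
$$\|M_\ell\|\le C_\ell,\qquad\||W_\ell|A_{\ge\ell}\|=O(1). \tag{10}$$
These statements hold initially. Along the way we show that, for $0\le t<1-\gamma$,
$$\begin{aligned}N(M_{\ell+1},1+t)&\ge N(M_\ell,1+t+\gamma),\\ N(M_{\ell+1},1-t)&\le N(M_\ell,1-t-\gamma).\end{aligned} \tag{11}$$

Since $A$ is nonnegative, $|X|\le|W_\ell|A_\ell$ entrywise, so Lemma 3 applies. It gives the bounds on the number of rows and on their sparsity. Also $\|H\|\le\|M_\ell\|\le C_\ell$. Put
$$B=[V_\ell,F,W_\ell A_{>\ell}],\qquad\bar M=Y+BB^\top,\qquad M'=(I-Y)^{-1/2}BB^\top(I-Y)^{-1/2}.$$
Uniform convergence of $\phi_\ell$ gives $\|\bar M-M_\ell\|=o(1)$, and hence $\|B\|^2\le C_\ell+o(1)$.

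For every real $c$,
$$(I-Y)^{1/2}\big(M'-(1+c)I\big)(I-Y)^{1/2}=\bar M-(1+c)I+cY.$$
Since $Y\succeq0$, Sylvester's law of inertia shows that, for $c\ge0$,
$$N(M',1+c)\ge N(\bar M,1+c),\qquad N(M',1-c)\le N(\bar M,1-c). \tag{12}$$
The nonzero eigenvalues of $M'$ are those of $B^\top(I-Y)^{-1}B$. By (4) and Lemma 3, this matrix is within $\gamma/2+o(1)$ of $(SB)^\top SB$.

Each row of $Q=SW_\ell$ has at most $J^{\ell+2}$ nonzeros. Cauchy–Schwarz and Lemma 2 give
$$\|e_i^\top QA_{>\ell}\|^2\le\|e_i^\top|Q|A_{>\ell}\|^2\le J^{\ell+2}\sum_xQ_{ix}^2u_\ell(x).$$
So $r_i$ bounds the squared norm of row $i$ in both $SB$ and $|Q|A_{>\ell}$. Both matrices have norm $O(1)$, the second because $|Q|\le|S||W_\ell|$.

In the sampled Gram matrix of either one, each term with $p_i<1$ has norm at most $1/J$, and the other terms are deterministic. By (6), sampling changes both Gram matrices by $o(1)$. For $|Q|A_{>\ell}$, this proves the second part of (10) at $\ell+1$.

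For $SB$, it shows that the eigenvalues of $M_{\ell+1}=(\Sigma SB)(\Sigma SB)^\top$ are within $2\gamma/3$ of those of $M'$. Together with (12) and $\|\bar M-M_\ell\|=o(1)$, this proves (11). It also gives
$$\|M_{\ell+1}\|\le(C_\ell+o(1))/\gamma+\gamma\le C_{\ell+1},$$
which completes the induction.

Combining (9) and (11) with $\epsilon=(L+3)\gamma$, we obtain for every $\ell\le\ell_*$
$$\begin{aligned}N(M_\ell,1)&\ge k-1+\Delta&&\text{in the YES case},\\ N(M_\ell,1-2\gamma)&\le k-1&&\text{in the NO case}.\end{aligned} \tag{13}$$

**Step 3: the final test.** Let $\Theta=\operatorname{tr}\psi(M_{\ell_*})$. By (13), $\Theta\ge k-1+\Delta-o(1)$ in the YES case, and $\Theta\le k-1+o(1)$ in the NO case. In both cases, $\Theta$ lies on the correct side of the cutoff, at a distance $y\ge\Delta/3$. Moreover $\Theta\le k+3y$.

Since $0\preceq\psi(M_{\ell_*})\preceq I$, each sample has mean $\Theta$ and variance at most $2\Theta$. We have $\Delta\ge1$ and $\Delta^2\ge\zeta k/2$. Chebyshev's inequality therefore bounds the probability of error by
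$$\frac{2\zeta(k+3y)}{y^2\log n}=O(1/\log n).$$

**Step 4: the budget.** Stopping early is harmless in the YES case, so consider the NO case. Since $H\preceq M_\ell$, (13) shows that $H$ has fewer than $k$ eigenvalues above $1-2\gamma$. At all other eigenvalues, $\phi_\ell$ is $o(n^{-2})$. Hence $\|F\|_F^2=O(k)$ in every round.

Multiplication by $S$ increases squared Frobenius norms by at most a constant factor, and multiplication by $\Sigma$ does not increase them in expectation. Starting from Lemma 2 and applying Markov's inequality with a factor $\log n$ in each round, we get, for all $j\ge\ell$,
$$\|V_\ell\|_F^2\le n^{o(1)}k,\qquad\sum_x\|W_\ell e_x\|^2u_j(x)\le n^{1+o(1)}D^{-j-1}.$$
In round $\ell$, the probabilities (5) therefore sum to at most $n^{o(1)}(k+nD^{-\ell-1})$.

The definition of $\ell_*$ gives $k\le nD^{1-\ell}/\zeta$ for all $\ell\le\ell_*$. By Markov's inequality again, $W_\ell$ has at most $n^{1+o(1)}D^{1-\ell}/\zeta$ rows. Its rows are $J^{\ell+1}$-sparse, so the same bound holds for its number of nonzeros.

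Each nonzero column of $W_\ell$ costs $R_\ell=n^{o(1)}D^{\ell+1}$ evaluations. Thus the number of evaluations, and the number of nonzeros in all stored matrices, are at most $n^{1+o(1)}D^2/\zeta$. Including the final test, the linear algebra takes $n^{1+o(1)}D^2/\zeta^2$ time.

The points evaluated at level $\ell$ are chosen independently of the draws for that level. So each evaluation has expected cost $O(dn^{\delta/4})$, and Markov's inequality bounds the total. As $D^2\le n^{\delta/4}$, both budgets are respected with probability $1-o(1)$.

**Step 5: subsampling.** Suppose that $\lambda_1\le\Lambda\le n$. Sample $n'=\lceil(n/\Lambda)\log^2n\rceil$ points uniformly with replacement.

Let $\varphi_x=K^{1/2}e_x$, a unit vector. Write $\bar\varphi$ and $\hat\varphi$ for the means of these vectors over the data and over the sample. By (6), the sample sum $(n/n')\sum\varphi_x\varphi_x^\top$ is within $o(\Lambda)$ of $\sum_x\varphi_x\varphi_x^\top=K$. Centering subtracts $n\hat\varphi\hat\varphi^\top$ and $n\bar\varphi\bar\varphi^\top$ from these two matrices. The subtracted terms also differ by $o(\Lambda)$ with probability $1-o(1)$, because
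$$n\|\bar\varphi\|^2\le\Lambda,\qquad\mathrm E\,n\|\hat\varphi-\bar\varphi\|^2\le n/n'\le\Lambda/\log^2n.$$
So, for either choice of $\Pi$, the sample eigenvalues multiplied by $n/n'$ are within $o(\Lambda)$ of the $\mu_i$.

If $k>n'$, answer NO. Otherwise run Algorithm 1 on the sample, with upper bound $2\Lambda n'/n$, threshold $\lambda n'/n$ and accuracy $\epsilon/4$. Since $n'\to\infty$, this solves (2) with probability $1-o(1)$. A majority over $O(\log n)$ independent repetitions fails with probability at most $n^{-2}$, and takes time $\widetilde O(d(n/\Lambda)^{1+\delta}\zeta^{-2})$.

**Step 6: from tests to eigenvalues.** We may assume that $1/\epsilon$ is an integer. For each $\lambda\in\{\epsilon\Lambda,2\epsilon\Lambda,\dots,\Lambda\}$, use binary search to find $k_\lambda$ such that the test answered YES at $k_\lambda$ and NO at $k_\lambda+1$. By convention the answer is YES at $0$ and NO at $n+1$. Define
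$$\hat\mu_i=\max\big(\{0\}\cup\{\lambda:k_\lambda\ge i\}\big).$$
The YES answers imply $\hat\mu_i\le\mu_i+\epsilon\Lambda$. If $\hat\mu_i<\Lambda$, the next threshold received a NO answer at an index at most $i$, so
$$\mu_{\lfloor(1+\zeta)i\rfloor}\le\hat\mu_i+2\epsilon\Lambda.$$
This inequality is trivial if $\hat\mu_i=\Lambda$.

It remains to find $\Lambda$. Start with $\Lambda=n$, and estimate $\lambda_1$ to within $\Lambda/8$ by the procedure above, using $\Pi=I$ and $\zeta=1/2$. If the estimate is at most $3\Lambda/8$, then $\lambda_1\le\Lambda/2$, so halve $\Lambda$ and repeat. Otherwise $\lambda_1\le\Lambda\le4\lambda_1$, and a final run with accuracy $\epsilon/8$ gives the stated bounds.

There are $O(\log n)$ values of $\Lambda$, all at least $\lambda_1$, and $O(\log^2n)$ tests in total. This gives the stated cost and success probability. ∎

### Proof of Theorem 2

**(a)** Take an $(\epsilon/4)$-accurate scheme, so that $\|P-K\|\le\epsilon\lambda_1/2$. Choose each point as a landmark with probability $n^{-1/2}$. Call a bucket $b$ *large* if it contains $c_b\ge\log^2n$ landmarks, and *small* otherwise.

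Let $m_b$ be the number of points in $b$. By (6), except with probability $n^{-6}$ per bucket, a large bucket has $m_b=\Theta(c_b\sqrt n)$ and a small one has $m_b=O(\sqrt n\log^2n)$. Draws that violate this are negligible, exactly as in the proof of Lemma 2.

For the small buckets, evaluate $\lceil s^2\sqrt n\log^4n\rceil$ draws at every point. By (6), their average approximates the small-bucket part of $P$ to within $o(\lambda_1)$.

For the large buckets, $R=\lceil s^2n\log^2n\rceil$ draws give the same accuracy. Evaluate these draws only at the landmarks. After scaling by $R^{-1/2}$, the column of a large bucket has squared norm $O(w_b)$, where $w_b=s^2c_b\sqrt n/R$ is known.

For a large bucket, $c_b\sqrt n=O(m_b^2/\sqrt n)$. For each draw, $\mathrm E\sum_bm_b^2\le\mathbf 1^\top P\mathbf 1\le2n\lambda_1$. So, with probability $1-o(1)$,
$$\sum_bw_b\le s^2\sqrt n\,\lambda_1\log n.$$
Sample $\lceil s^2\sqrt n\log^3n\rceil$ of these columns independently, with probabilities proportional to $w_b$, and rescale them to keep the sum of outer products unbiased. Each outer product has norm $O(\lambda_1/\log^2n)$, so (6) gives a further error of $o(\lambda_1)$.

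Evaluate the sampled columns at every point, and let $Z$ consist of them and the scaled small-bucket columns. Each of the three stages uses $n^{3/2+o(1)}$ evaluations.

**(b)** Let $C\subseteq[n]$ contain each point independently with probability $1/2$. In one draw, each $x\in C$ goes to a common bucket independently with probability $n^{-1/2}$. Every remaining point goes to a private bucket. The kernel matrix is
$$K=I+\frac1n\big(\mathbf 1_C\mathbf 1_C^\top-\operatorname{diag}(\mathbf 1_C)\big),$$
and $\lambda_1=3/2+o(1)$ with probability $1-o(1)$. On that event, a successful output must satisfy $(v^\top\mathbf 1_C)^2\ge0.4n$.

Suppose that the algorithm makes at most $n^{3/2}/100$ evaluations. In expectation, at most $n/100$ points are seen in the common bucket. Given the transcript and the algorithm's coins, the memberships in $C$ remain independent. Their probabilities $\pi_x$ equal one for points seen in the common bucket, and are at most $1/2$ for all others. Hence
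$$\mathrm E(v^\top\mathbf 1_C)^2\le\mathrm E\|\pi\|^2+1\le0.26n+1.$$
By Markov's inequality, the success probability is at most $0.65+o(1)<2/3$. It is therefore below $2/3$ for some fixed $C$. ∎
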